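# Sharp bias–variance bounds for kernel regression with fractal regressors in product metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the Nadaraya–Watson (NW) estimator can be improved by the choice of regressors, metrics and bandwidth vector. The regression function depends on a bounded vector whose small ball probabilities are uniformly $O(h^d)$. Write $d=k+s$ with $k$ an integer and $0\le s<1$, and set $\gamma=k/2+s/(1+s)$. On any product of semi-metric spaces and for any non-negative kernel of the distances, a uniform bias of order $\varepsilon$ for quadratic polynomials forces the integrated variance factor to be at least of order $\varepsilon^{-\gamma}$. With i.i.d. data and a type I kernel (or uniform doubling), the integrated mean squared error is then at least of order $n^{-2/(2+\gamma)}$. For non-integer $d>2$ this consequence uses an evenness condition on the small cube probabilities. For every $d$ both bounds are attained by an Ahlfors regular design, with a semi-metric that depends on $\varepsilon$ or $n$. For $d<1$ they are attained by every Ahlfors regular design on the line.

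## 1 Introduction

This paper gives a limit to the rate of kernel regression with singular regressors. Consider the model
$$Y=m(V)+u,\qquad E(u|X)=0, \tag{1}$$
where $X$ lies in a product of metric or semi-metric spaces and $V=v(X)\in\mathbb R^q$. For instance, $V$ may be $X$ itself, a subvector of $X$, or a few scores of a functional regressor.

Schafgans and Zinde-Walsh (2026), SZW below, study the NW estimator on such products without assuming a density. Their variance is of order $1/(nP_X(C(x,h)))$, where $C(x,h)$ is a small cube, and their bias bound for Lipschitz $m$ is of first order in the bandwidth. For a fractal design of dimension $d$, balancing the two gives a squared error of order $n^{-2/(2+d)}$. Kpotufe (2011) has rates of this kind for nearest neighbors. For twice differentiable $m$ the benchmark is $n^{-4/(4+d)}$, which local linear regression reaches on manifolds (Bickel and Li, 2007).

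The framework of SZW offers much freedom for closing this gap. Each component has its own bandwidth, further regressors can be added, and the metrics are arbitrary. Selecting a semi-metric is routine in functional regression (Ferraty and Vieu, 2006), and Noh et al. (2017) use the metric to reduce the NW bias when a smooth density exists. We show that the most this freedom can deliver is described by
$$\gamma=\gamma(d)=\frac k2+\frac{s}{1+s},\qquad k=\lfloor d\rfloor,\quad s=d-k. \tag{2}$$
Here $d/2\le\gamma<d$, and $\gamma=d/2$ only for integer $d$. Thus, under the conditions of Theorem 2, no choice of metrics lets the NW estimator reach the benchmark in non-integer dimension. For the designs of Theorem 3, a suitable choice does improve on $n^{-2/(2+d)}$ by a power of $n$.

The closest earlier results that we know come from geometric measure theory. The NW bias for a linear function is the displacement of a local center of mass. Its smallness over Euclidean balls of all small radii is tied to rectifiability (Mattila and Preiss, 1995; Villa, 2019, and the references there). Our inequality concerns a single bandwidth vector, allows neighborhoods of any shape, and has the best exponent.

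Several ideas in the proofs are borrowed. Testing a balance equation against a transport map follows Serre (2018). We use the entropic transport map, whose log-concave conditional laws appear in Chewi and Pooladian (2023), and exploit log-concavity in the manner of Bubeck and Eldan (2019). The exponent $s/(1+s)$ is known from the spectrum of diffusion on a Cantor set (McKean and Ray, 1962; Fujita, 1987). The weights in our construction imitate the conductances of that diffusion.

Section 2 introduces the notation and assumptions. Section 3 states the lower bounds, and Section 4 shows that they are attained. Appendix A contains the general technical results and Appendix B the proofs of the theorems.

## 2 The set-up and assumptions

The regressor $X$ has distribution $P_X$ on $\Xi=\Xi_1\times\dots\times\Xi_J$. Each $\Xi_l$ carries a jointly measurable semi-metric $\rho_l$, so distinct points may be at distance zero. The map $v:\Xi\to\mathbb R^q$ is measurable. For a non-random bandwidth vector $h$ the small cube is
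$$C(x,h)=\{y:\rho_l(x^l,y^l)\le h^l,\ l=1,\dots,J\}.$$
We write $|\cdot|$ for the Euclidean norm and $B(z,\varrho)$ for a closed Euclidean ball. Positive constants $c,C$ may change from line to line.

### 2.1 The NW estimator and the kernel

Put $w(x,y)=K(\rho_1(x^1,y^1)/h^1,\dots,\rho_J(x^J,y^J)/h^J)$ and
$$\widehat m(x)=\frac{\sum_{i=1}^n w(x,X_i)Y_i}{\sum_{i=1}^n w(x,X_i)},\qquad p(x)=Ew(x,X).$$
Throughout, $0/0=0$. Note that $w(x,y)=w(y,x)$.

**Assumption 1** [Kernel]

(a) $K:[0,\infty)^J\to[0,1]$ is measurable and vanishes outside $[0,1]^J$.

(b) For some $\kappa>0$, $p(x)\ge\kappa P_X(C(x,h))$ for almost all $x$.

The upper bound of one in (a) is a normalization. Part (b) is automatic for a type I kernel, that is, one bounded away from zero on $[0,1]^J$. It holds for the Epanechnikov and quartic product kernels when the doubling condition of SZW (their Assumption 5) has a constant independent of $x$.

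### 2.2 The probability measure

**Assumption 2** [Small ball probability] $|V|\le1$, and for some $0<d\le q$ the law $\mu$ of $V$ satisfies $\mu(B(z,\varrho))\le M_P\varrho^d$ for all $z$ and all $\varrho>0$.

The law $\mu$ is Ahlfors regular (A-r) of dimension $d$ if in addition $\mu(B(z,\varrho))\ge L_P\varrho^d$, with $L_P>0$, for $z$ in its support and $\varrho\le1$. The lower bounds do not need this addition.

### 2.3 Additional assumptions and the criterion

**Assumption 3** [Sampling] The pairs $(X_i,Y_i)$ are i.i.d. from (1), and $0<L_\sigma\le E(u^2|X)\le M_\sigma<\infty$.

Let $\mathcal M$ be the class of functions on $B(0,1)$ with $|m|\le3$, $|\nabla m|\le2$ and $\nabla m$ Lipschitz with constant 2. It contains
$$m_0(z)=2+|z|^2,\qquad m_j(z)=2+z^j,\quad j=1,\dots,q.$$
By the bias we mean the usual ratio of expectations,
$$b_m(x)=\frac{E\big[w(x,X)\{m(V)-m(v(x))\}\big]}{p(x)},\qquad\text{and we set}\quad \beta(x)=\max_{0\le j\le q}|b_{m_j}(x)|.$$

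Fix a Lipschitz weight function $M:\mathbb R^q\to[0,1]$ with $EM(V)>0$. It may be used to trim the boundary. Inside expectations $M$ is evaluated at $V$, and $p,\beta$ at $X$. Define the integrated variance factor and the risks by
$$\mathcal N=E[M/p],\qquad R_r(m)=\big(E[M\cdot MSE_m(X)^{r/2}]\big)^{2/r},$$
where $MSE_m(x)=E\{\widehat m(x)-m(v(x))\}^2$. Then $R_2$ is the weighted integrated mean squared error (WIMSE) used by SZW.

## 3 Lower bounds for the NW estimator

**Theorem 1.** *Let Assumptions 1(a) and 2 hold and let $2\le r<\infty$. Suppose that at least one of the following holds:*

*(i) $r>1+\gamma$;*

*(ii) $d$ is an integer;*

*(iii) $(Ep^2)^{1/2}\,\mathcal N\le\Lambda$ for a constant $\Lambda$.*

*Then*
$$\big(E[M\beta^r]\big)^{1/r}\ \ge\ c\,\mathcal N^{-1/\gamma}.$$
*The constant $c>0$ depends only on $q,d,M_P,r$, on $EM$ and the Lipschitz constant of $M$, and in case (iii) on $\Lambda$.*

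**Theorem 2.** *Let Assumptions 1–3 hold, let $2\le r<\infty$, and suppose that one of (i)–(iii) holds. Then for every $n\ge1$*
$$\max_{0\le j\le q}R_r(m_j)\ \ge\ c\,n^{-2/(2+\gamma)},$$
*where $c>0$ depends only on $\kappa$, $L_\sigma$ and the quantities listed in Theorem 1.*

**Remarks.**

1. The constants do not otherwise depend on the spaces, their number, the metrics, the kernel or the bandwidths. All of these may vary with $n$ and may be chosen with knowledge of the design.

2. A large $r$ satisfies (i). Hence for every $d$ a uniform bias bound $\beta\le\varepsilon$ implies $\mathcal N\ge c\varepsilon^{-\gamma}$.

3. For the WIMSE, cases (i) and (ii) cover all $d\le2$ and all integer $d$. The evenness condition (iii) holds when $p(x)$ has the same order at all points. Under Assumption 1(b) this includes A-r regressors with comparable bandwidths, and independent A-r components with arbitrary bandwidths. We make no claim about the WIMSE for non-integer $d>2$ without (iii).

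4. Symmetry and non-negativity of $w$ drive the proof. Kernels with negative values and bandwidths that depend on the evaluation point are not covered.

5. For A-r designs, truncated least squares with a linear fit on each of the $O(\delta^{-d})$ grid cubes of side $\delta$ that meet the support has integrated error $O(\delta^4+\delta^{-d}\log n/n)$ on $\mathcal M$ (Györfi et al., 2002, Theorem 11.3). This gives $O((\log n/n)^{4/(4+d)})$, which beats the bound of Theorem 2 by a power of $n$ when $d$ is not an integer.

## 4 Choice of the metric and sharpness of the bounds

For $d=k+s$ let $V'$ be uniform on the unit sphere in $\mathbb R^{k+1}$. Let $V''$ be independent of $V'$, with any A-r distribution of dimension $s$ on $[-1,1]$. Set
$$V=V''\ \text{ if }k=0,\qquad V=V'\ \text{ if }s=0,\qquad V=(V',V'')/\sqrt2\ \text{ otherwise.} \tag{3}$$
This design is A-r of dimension $d$. The components of $X$ are those of $V',V''$ that appear in (3). In this section $K$ is the uniform kernel, so Assumption 1 holds with $\kappa=1$.

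**Theorem 3.** *For the design (3) there is a constant $C$ with the following property. For each $\varepsilon\in(0,1]$ there are semi-metrics and bandwidths such that:*

*(a) at every point of support $\sup_{m\in\mathcal M}|b_m(x)|\le C\varepsilon$ and $p(x)\le C\varepsilon^\gamma$, while $E[1/p]\le C\varepsilon^{-\gamma}$;*

*(b) under Assumption 3, the choice $\varepsilon=n^{-1/(2+\gamma)}$ gives $\sup_{m\in\mathcal M}R_2(m)=O(n^{-2/(2+\gamma)})$.*

Part (a) implies (iii) with $\Lambda=C^2$. So for every $d$ the exponent in Theorem 1 is optimal for all $r$, and the exponent in Theorem 2 is optimal for the WIMSE.

**Corollary 1.** *Let $X=V$ have any A-r distribution of dimension $0<d<1$ on $[-1,1]$, let $M\equiv1$, and let Assumption 3 hold. Then*
$$\inf_{\rho,h}\ \sup_{m\in\mathcal M}R_2(m)\asymp n^{-2(1+d)/(2+3d)},$$
*where $\rho$ ranges over all measurable semi-metrics on the support. If $\rho$ is the Euclidean metric, the infimum over $h$ is of exact order $n^{-2/(2+d)}$.*

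For the middle-third Cantor distribution the exponent is $0.760$ with the Euclidean metric and $0.838$ with the best semi-metric. The estimator of Remark 5 has exponent $0.864$, up to a logarithm.

The semi-metric in Theorem 3 changes with $n$. The next result shows that the exponent in Theorem 2 cannot be improved even when the space is fixed and $h\to0$, as in SZW. The Cantor distribution of dimension $s$ is the law of $(1-\lambda)\sum_{i\ge1}e_i\lambda^{i-1}$, where $\lambda=2^{-1/s}$ and the digits $e_i\in\{0,1\}$ are independent and fair.

**Theorem 4.** *In (3) let $s>0$ and let $V''$ have the Cantor distribution. Let Assumption 3 hold and let $a_n\to\infty$. There is one metric on the support of $V''$, inducing its usual topology, with the following property. With the Euclidean metric on the sphere, there are sample sizes $n_j\to\infty$ and bandwidth vectors $h_j\to0$ for which*
$$\sup_{m\in\mathcal M}R_2(m)\le a_{n_j}\,n_j^{-2/(2+\gamma)}.$$

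The metrics in this section are built from the distribution of $V$. They establish sharpness and are not offered as a data-driven procedure.

## Appendix A. The general technical results

Define the local moments
$$F(x)=E[w(x,X)(V-v(x))],\qquad S(x)=E[w(x,X)|V-v(x)|^2].$$
We have $F^j=pb_{m_j}$ and $S=pb_{m_0}-2\langle v,F\rangle$. Together with Taylor's formula this gives
$$|F|+S\le Cp\beta,\qquad p|b_m|\le2|F|+S\quad(m\in\mathcal M). \tag{A.1}$$
Since $w\le1$, Assumption 2 gives $S\ge\varrho^2(p-M_P\varrho^d)$ for every $\varrho$. Taking $M_P\varrho^d=p/2$ yields
$$S\ge c\,p^{1+2/d}. \tag{A.2}$$

The first lemma is the source of the exponent $\gamma$. Its proof uses two published facts.

**Fact 1** (the Schrödinger system; see Di Marino and Gerolin, 2020, Section 2). Let $\mu,\nu$ be probability measures on Polish spaces and $G$ a bounded Borel function on the product. There are bounded Borel functions $\varphi_0,\psi_0$ such that $e^{G(z,\xi)-\varphi_0(z)-\psi_0(\xi)}\mu(dz)\nu(d\xi)$ has marginals $\mu$ and $\nu$.

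**Fact 2** (Lovász and Vempala, 2007, Section 5). A non-constant real affine function of a random vector with log-concave density has a log-concave density. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$.

**Lemma A.1.** *Under Assumption 2, for each $t>0$ there is a continuous map $T:\mathbb R^q\to\mathbb R^q$, with $|T|\le1+\sqrt q$ on $B(0,1)$, such that $D(y,z)=\langle T(y)-T(z),y-z\rangle$ is non-negative and*
$$\mu\{z:D(y,z)\le t/16\}\le C_0t^\gamma\quad\text{for every }y.$$
*The constant $C_0$ depends only on $q,d,M_P$.*

**Proof of Lemma A.1.** If $s=0$, take $T(z)=z$. Suppose $s>0$, so that $k+1\le q$.

Apply Fact 1 with $\nu$ equal to Lebesgue measure on $U=[0,1]^q$ and $G=\langle z,\xi\rangle/t$ on $B(0,1)\times U$. For all $\xi\in U$ and $z\in\mathbb R^q$ define
$$\psi(\xi)=\log\int e^{\langle z,\xi\rangle/t-\varphi_0(z)}\mu(dz),\qquad \varphi(z)=\log\int_Ue^{\langle z,\xi\rangle/t-\psi(\xi)}d\xi.$$
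The marginal conditions give $\psi=\psi_0$ $\nu$-a.e. and $\varphi=\varphi_0$ $\mu$-a.e. By Hölder's inequality $\psi$ is convex. Hence each
$$f_z(\xi)=e^{\langle z,\xi\rangle/t-\varphi(z)-\psi(\xi)},\qquad\xi\in U,$$
is a log-concave probability density on $U$, and
$$\int f_z(\xi)\,\mu(dz)=1\quad(\xi\in U). \tag{A.3}$$

Let $g(z)$ be the mean of $f_z$ and put $T(z)=z+g(z)$. Direct computation gives
$$D(y,z)=|y-z|^2+t\int_U(f_y-f_z)\log(f_y/f_z)\,d\xi .$$
The integral is a sum of two Kullback–Leibler divergences. By Pinsker's inequality it is at least $4\Delta^2$, where $\Delta=\frac12\int|f_y-f_z|$. In particular $D\ge0$.

Fix $y$ and let $A=\{z:D(y,z)\le t/16\}$. For $z\in A$ we have
$$|y-z|\le\sqrt t,\qquad\Delta\le1/8. \tag{A.4}$$
Let $\Sigma$ be the covariance matrix of $f_y$, with eigenvalues $0<\lambda_1^2\le\dots\le\lambda_q^2\le q$. We bound $\mu(A)$ in two ways.

*First bound.* By Markov's inequality the ellipsoid
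$$\mathcal E=\{\xi:(\xi-g(y))'\Sigma^{-1}(\xi-g(y))\le4q\}$$
has $f_y$-probability at least $3/4$. By (A.4) it has $f_z$-probability at least $1/2$ for each $z\in A$. Integrating over $z\in A$ and using (A.3),
$$\mu(A)\le2\,\mathrm{vol}(\mathcal E)\le C\lambda_1\cdots\lambda_{k+1}. \tag{A.5}$$

*Second bound.* Let $z\in A$, $z\ne y$. The function $\ell=\log(f_z/f_y)$ is affine in $\xi$. Under $f_y$ its variance is $\sigma^2=(z-y)'\Sigma(z-y)/t^2$. With probabilities taken under $f_y$,
$$\tfrac14\ge2\Delta=E|e^\ell-1|\ge\tfrac12\Pr(|\ell|>1).$$
By Fact 2, $\frac12\le\Pr(|\ell|\le1)\le2/\sigma$, so $\sigma\le4$.

Thus $A$ lies in a box centered at $y$, with axes along the eigenvectors of $\Sigma$ and half-lengths
$$a_j=\min\{\sqrt t,\,4t/\lambda_j\},\qquad a_1\ge\dots\ge a_q .$$
This box can be covered by $C\prod_{j\le k}(a_j/a_{k+1})$ balls of radius $a_{k+1}$. Assumption 2 gives
$$\mu(A)\le Ca_1\cdots a_k\,a_{k+1}^s. \tag{A.6}$$

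*Combination.* Since $\lambda_j\le4t/a_j$, (A.5) gives $\mu(A)\le Ct^{k+1}/(a_1\cdots a_{k+1})$. Raise this to the power $s$ and multiply by (A.6). The factor $a_{k+1}$ cancels, and
$$\mu(A)^{1+s}\le Ct^{s(k+1)}(a_1\cdots a_k)^{1-s}\le Ct^{s(k+1)+k(1-s)/2}=Ct^{(1+s)\gamma}.\qquad\blacksquare$$

Let $X^*$ be an independent copy of $X$ and $V^*=v(X^*)$. For any bounded measurable map $H$ from $B(0,1)$ to $\mathbb R^q$, symmetry of $w$ gives
$$E\big[w(X,X^*)\langle H(V)-H(V^*),V-V^*\rangle\big]=-2E\langle H(V),F(X)\rangle. \tag{A.7}$$

**Lemma A.2.** *Under Assumptions 1(a) and 2, for $r\ge2$ and every $a>0$,*
$$a^{1/\gamma}E[M^{r+1}(p-a)_+]\le C\,E[M^rp\beta].$$

**Proof of Lemma A.2.** Choose $t$ with $C_0t^\gamma=a$ and take $T$ from Lemma A.1. Since $w\le1$ and $D\ge0$, for every $x$
$$E[w(x,X^*)D(v(x),V^*)]\ge\frac t{16}(p(x)-a)_+. \tag{A.8}$$

Put $\chi=M^{r+1}$, and let a star denote evaluation at $V^*$. Apply (A.7) to $H=\chi T$, using
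$$\chi T-\chi^*T^*=\tfrac12(\chi+\chi^*)(T-T^*)+\tfrac12(\chi-\chi^*)(T+T^*).$$
By symmetry the first term contributes $E[w\chi D]$. For the second term we have
$$|\chi-\chi^*|\le C\{M^r+(M^*)^r\}|V-V^*|,$$
so its contribution is at most $CE[M^rS]$ in absolute value. Therefore
$$E[w\chi D]\le CE[M^r(|F|+S)].$$
Combine this with (A.8) and (A.1). $\blacksquare$

**Lemma A.3.** *Let Assumptions 1–3 hold.*

*(a) For $m\in\{m_0,\dots,m_q\}$ and almost all $x$, $MSE_m\ge c\{b_m^2+(1+np)^{-1}\}$.*

*(b) For the uniform kernel and $m\in\mathcal M$, $MSE_m\le b_m^2+C/(np)$.*

**Proof of Lemma A.3.** Write $w_i=w(x,X_i)$, and let $N_x$ count the observations in $C(x,h)$.

(a) If $\sum w_i>0$, the variance of $\widehat m(x)$ given the regressors is at least $L_\sigma\sum w_i^2/(\sum w_i)^2\ge L_\sigma/N_x$. Otherwise the squared error is $m(v(x))^2\ge1$. By Jensen's inequality and Assumption 1(b),
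$$MSE_m\ge cE(1+N_x)^{-1}\ge c(1+np)^{-1}.$$
If $np<1$ this proves the claim, because $|b_m|\le2$.

If $np\ge1$, put $B_n=n^{-1}\sum w_i$. The variable $B_n\{\widehat m(x)-m(v(x))\}$ has expectation $pb_m$. By the Cauchy–Schwarz inequality,
$$p^2b_m^2\le EB_n^2\cdot MSE_m\le(p^2+p/n)MSE_m\le2p^2MSE_m.$$

(b) Given $N_x\ge1$, the estimator averages $N_x$ i.i.d. responses with mean $m(v(x))+b_m(x)$ and variance at most $M_\sigma+9$. If $N_x=0$ the squared error is at most 9. So $MSE_m\le b_m^2+CE(1+N_x)^{-1}$. For the binomial variable $N_x$ this expectation is at most $1/(np)$. $\blacksquare$

## Appendix B. Proofs of the theorems

### B.1 Proofs of the results from Section 3

Put $\bar p=E[M^{r+1}p]$ and $\mathcal B=(E[M\beta^r])^{1/r}$. The Cauchy–Schwarz inequality, with $EM^{1+r/2}\ge(EM)^{1+r/2}$, gives
$$\bar p\ge c/\mathcal N,\qquad E\frac{M}{1+np}\ge\frac c{1+n\bar p}. \tag{B.1}$$

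**Proof of Theorem 1.** In cases (i) and (iii) we show
$$\mathcal B\ge c\,\bar p^{1/\gamma}, \tag{B.2}$$
which suffices by (B.1). We may assume $\bar p>0$.

*Case (i).* Let $r'=r/(r-1)$, so that $1<r'<1+1/\gamma$. Let $\|\cdot\|$ be the $L^{r'}$ norm for the measure $M^{r+1}P_X$, whose mass is at most one. Hölder's inequality gives $E[M^rp\beta]\le\|p\|\mathcal B$.

Set $a_0=\|p\|/2$, so that $\|(p-a_0)_+\|\ge a_0$. We have the identity
$$(p-a_0)_+^{r'}=r'(r'-1)\int_{a_0}^\infty(a-a_0)^{r'-2}(p-a)_+\,da.$$
Integrating it and applying Lemma A.2,
$$a_0^{r'}\le Ca_0\mathcal B\int_{a_0}^\infty(a-a_0)^{r'-2}a^{-1/\gamma}da\le C\mathcal B\,a_0^{r'-1/\gamma}.$$
The integral converges because $1<r'<1+1/\gamma$. Since $\|p\|\ge\bar p$, (B.2) follows.

*Case (iii).* Lemma A.2 with $a=\bar p/2$, the Cauchy–Schwarz inequality and (B.1) give
$$\bar p^{1+1/\gamma}\le C(Ep^2)^{1/2}(E[M\beta^2])^{1/2}\le C\Lambda\mathcal N^{-1}\mathcal B\le C\Lambda\bar p\,\mathcal B.$$

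*Case (ii).* Here $1/\gamma=2/d$, so (A.1) and (A.2) give $\beta\ge cp^{1/\gamma}$ pointwise. Jensen's inequality for the convex function $y\mapsto y^{-r/\gamma}$, under the probability measure $MP_X/EM$, gives $E[Mp^{r/\gamma}]\ge c\mathcal N^{-r/\gamma}$. $\blacksquare$

**Proof of Theorem 2.** For every $y\ge0$,
$$y^{2/\gamma}+(1+ny)^{-1}\ge\tfrac12n^{-2/(2+\gamma)}, \tag{B.3}$$
as is seen by comparing $y$ with $n^{-\gamma/(2+\gamma)}$. In cases (i) and (iii), Lemma A.3(a), (B.1) and (B.2) give
$$\max_jR_r(m_j)\ge c\Big(\mathcal B^2+E\frac M{1+np}\Big)\ge c\Big(\bar p^{2/\gamma}+\frac1{1+n\bar p}\Big),$$
and (B.3) applies. In case (ii), $\max_jMSE_{m_j}\ge c\{p^{2/\gamma}+(1+np)^{-1}\}$ at almost every point. Apply (B.3) pointwise and integrate. $\blacksquare$

### B.2 Construction of the semi-metric

In this subsection $\mu$ is A-r of dimension $s\in(0,1)$ with support $\Omega\subset[-1,1]$, and $\gamma=s/(1+s)$. Constants depend only on $s,L_P,M_P$. For any bounded symmetric $w\ge0$ on $\Omega^2$, the functions $p,F,S$ are defined as before, with $X=V\sim\mu$.

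Cut $\Omega$ at every gap longer than $\delta$, and call the pieces $\delta$-clusters.

**Lemma B.1.** *There is $C_1$ such that, for $\delta\in(0,1]$, every $\delta$-cluster $I$ has diameter at most $C_1\delta$. It splits into a left part $I^-$ and a right part $I^+$ that are at least $\delta/C_1$ apart, with $\delta^s/C_1\le\mu(I^\pm)\le C_1\delta^s$.*

**Proof of Lemma B.1.** Let $\ell$ be the diameter of $I$. For $y\in I$ the cluster contains $\Omega\cap B(y,\delta)$. So $L_P\delta^s\le\mu(I)\le M_P\ell^s$, and $\ell\ge c\delta$.

Since $I$ has no gap longer than $\delta$, it contains at least $\ell/(4\delta)$ points at mutual distance at least $3\delta$. Hence $L_P\delta^s\ell/(4\delta)\le M_P\ell^s$. As $s<1$, this gives $\ell\le C\delta$.

Apply these bounds also at scale $\delta'=c'\delta$, with $c'<1$ so small that $C\delta'<c\delta$. Then $I$ consists of at least two $\delta'$-clusters. Let $I^-$ be the leftmost and $I^+$ the union of the others. $\blacksquare$

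**Lemma B.2.** *For each $\varepsilon\in(0,1]$ there is a symmetric measurable $w:\Omega^2\to[0,1]$ such that*
$$|F|+S\le C\varepsilon p\quad\text{and}\quad c\varepsilon^s\le p\le C\varepsilon^\gamma\quad\mu\text{-a.e.},\qquad\int p^{-1}d\mu\le C\varepsilon^{-\gamma}. \tag{B.4}$$

**Proof of Lemma B.2.** We first obtain the bias inequality on average against a given multiplier. A minimax argument then makes it pointwise.

*Step 1: weights along a chain.* Fix $\omega\ge0$ in $L^2(\mu)$. Put $C_2=1+4C_1^2$ and $\theta=1/(2C_2)$. For $l\ge1$ define $\delta_l$ by $\delta_l^{1+s}=\varepsilon\theta^l$, so that $\delta_l^s=(\varepsilon\theta^l)^\gamma$. Since $\mu$ has no atoms, there are a set $H_l$ of mass $\theta^l$ and a number $\tau_l\ge0$ with $\omega\ge\tau_l$ on $H_l$ and $\omega\le\tau_l$ off $H_l$.

Call a $\delta_l$-cluster $I$ good if $\mu(I^\pm\setminus H_l)\ge\mu(I^\pm)/2$ for both signs. Any other cluster satisfies $\mu(I)\le4C_1^2\mu(I\cap H_l)$. So the union $G_l$ of the sets $I\setminus H_l$ over good clusters satisfies
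$$\mu(\Omega\setminus G_l)\le C_2\theta^l. \tag{B.5}$$

List the sets $I^\pm\setminus H_l$, for good $I$, from left to right as $A_1,\dots,A_L$. For $y\in A_i$ and $z\in A_j$ with $|i-j|=1$ define
$$w_l(y,z)=\frac{\delta_l^{1+2s}}{\mu(A_i)\mu(A_j)|y-z|},$$
and let $w_l=0$ elsewhere. Denote its moments by $p_l,F_l,S_l$. Lemma B.1 gives
$$w_l\le\frac{C\delta_l}{|y-z|}\,1\{|y-z|\ge\delta_l/C_1\},\qquad c\,\delta_l^s1_{G_l}\le p_l\le C\delta_l^s. \tag{B.6}$$
The lower bound holds because each $A_i$ is linked to the other part of its own cluster.

For $y\in A_i$ the left and right contributions to $F_l$ have equal size:
$$F_l(y)=\frac{\delta_l^{1+2s}}{\mu(A_i)}\big(1\{i<L\}-1\{i>1\}\big).$$
Also
$$S_l(y)\le\frac{\delta_l^{1+2s}}{\mu(A_i)}\sum_{j:|i-j|=1}\mathrm{diam}(A_i\cup A_j).$$
Summing separately over odd and even $i$ shows $\sum_i\mathrm{diam}(A_i\cup A_{i+1})\le4$. Hence $\int(|F_l|+S_l)d\mu\le10\delta_l^{1+2s}$. Both functions vanish on $H_l$, so
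$$\int\omega(|F_l|+S_l)\,d\mu\le10\,\varepsilon\,\tau_l\theta^l\delta_l^s.$$

By (B.5), $\mu(G_{l+1}\cap H_l)\ge\theta^l/2$. Then (B.6) gives $\int\omega p_{l+1}d\mu\ge c\tau_l\theta^l\delta_l^s$. Therefore
$$\int\omega(|F_l|+S_l)\,d\mu\le C_3\varepsilon\int\omega p_{l+1}\,d\mu. \tag{B.7}$$

*Step 2: summing the chains.* The $\delta_l$ decrease geometrically, so (B.6) gives $\sum_lw_l\le C_4$. Put $w=C_4^{-1}\sum_lw_l$. Summing (B.7) over $l$,
$$\Phi(w,\omega):=\int\omega\,(|F|+S-C_3\varepsilon p)\,d\mu\le0.$$
By (B.6), $p\le C_5\varepsilon^\gamma$. By (B.5), almost every point lies in some $G_l$. Splitting according to the first such $l$, with $G_0=\varnothing$,
$$\int p^{-1}d\mu\le C\sum_{l\ge1}\mu(\Omega\setminus G_{l-1})\,\delta_l^{-s}\le C\varepsilon^{-\gamma}\sum_{l\ge1}\theta^{l(1-\gamma)}\le C_5\varepsilon^{-\gamma}.$$
None of the constants depends on $\omega$.

*Step 3: removing the multiplier.* Let $\mathcal W$ be the set of symmetric $w\in L^2(\mu\otimes\mu)$ with $0\le w\le1$, $p\le C_5\varepsilon^\gamma$ and $\int p^{-1}d\mu\le C_5\varepsilon^{-\gamma}$. It is convex and bounded, and it is norm closed by Fatou's lemma. Hence it is weakly compact.

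The functional $\Phi$ is convex and norm continuous in $w$, hence weakly lower semicontinuous. It is linear and continuous in $\omega$. Sion's (1958) theorem allows the minimum and supremum to be exchanged for a function that is lower semicontinuous and convex on a compact convex set in one argument, and upper semicontinuous and concave on a convex set in the other. So
$$\min_{w\in\mathcal W}\sup_{\omega\ge0}\Phi(w,\omega)=\sup_{\omega\ge0}\min_{w\in\mathcal W}\Phi(w,\omega)\le0.$$
A minimizer satisfies $|F|+S\le C_3\varepsilon p$ almost everywhere.

Finally, average this minimizer with $1\{|y-z|\le\varepsilon\}$. The latter weight has $|F|+S\le2\varepsilon p$ and $L_P\varepsilon^s\le p\le M_P\varepsilon^s\le M_P\varepsilon^\gamma$. The average satisfies (B.4). $\blacksquare$

**Lemma B.3.** *For each $\varepsilon\in(0,1]$ there is a semi-metric $\rho_\varepsilon$ on $\Omega$, with values in $\{0,1,2\}$, such that $1\{\rho_\varepsilon\le1\}$ satisfies (B.4) at every point of $\Omega$. For the Cantor distribution it can be chosen to vanish exactly when the first $g$ digits agree, for some $g\ge1$.*

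**Proof of Lemma B.3.** Take $w$ from Lemma B.2 and let $\eta>0$. Partition $\Omega$ into finitely many sets $Q_a$ of positive mass and diameter at most $\eta$. Split each $Q_a$ into $N\ge1/\eta$ cells $Q_{a,0},\dots,Q_{a,N-1}$ of equal mass. For the Cantor distribution let both partitions be given by initial blocks of digits of fixed lengths.

Let $w_{ab}$ be the average of $w$ over $Q_a\times Q_b$. Join distinct cells $Q_{a,i}$ and $Q_{b,j}$ when $(i+j)\bmod N<Nw_{ab}$. This relation is symmetric. Let $\rho_\varepsilon$ equal 0 within a cell, 1 between joined cells, and 2 otherwise. The triangle inequality holds because distinct cells are at distance 1 or 2.

For $y\in Q_a$, the fraction of the mass of $Q_b$ within distance one of $y$ differs from $w_{ab}$ by at most $2\eta$. The functions $1$, $z-y$ and $(z-y)^2$ are bounded and vary by $O(\eta)$ on $Q_a\times Q_b$. So at each $y\in Q_a$ the three moments of $1\{\rho_\varepsilon\le1\}$ differ by $O(\eta)$ from the averages of $p,F,S$ over $Q_a$.

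Since $p\ge c\varepsilon^s$, we can choose $\eta$ so that these errors are at most $\varepsilon/2$ times the average of $p$. The pointwise bounds in (B.4) then hold with new constants. The integral bound follows from Jensen's inequality on each $Q_a$. $\blacksquare$

### B.3 Proofs of the results from Section 4

**Proof of Theorem 3.** For $V''$ use $\rho_\varepsilon$ with bandwidth one, and denote the moments by $p'',F'',S''$.

For $V'$ use the Euclidean metric with bandwidth $\sqrt\varepsilon$. Then $p'$ is constant and of exact order $\varepsilon^{k/2}$, and $S'\le\varepsilon p'$. By rotational symmetry $F'(y)$ is parallel to $y$. On the sphere $\langle z-y,y\rangle=-|z-y|^2/2$, so $|F'|=S'/2$.

When both components are present, independence gives
$$p=p'p'',\qquad F=(F'p'',\,p'F'')/\sqrt2,\qquad S=(S'p''+p'S'')/2.$$
In all three cases of (3), Lemma B.3 and the bounds for the sphere give $|F|+S\le C\varepsilon p$, $p\le C\varepsilon^{\gamma(d)}$ and $E[1/p]\le C\varepsilon^{-\gamma(d)}$. Part (a) follows from (A.1). By Lemma A.3(b),
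$$\sup_{m\in\mathcal M}R_2(m)\le C\{\varepsilon^2+(n\varepsilon^{\gamma(d)})^{-1}\},$$
which gives (b). $\blacksquare$

**Proof of Corollary 1.** The first claim follows from Theorem 2(i) and Theorem 3(b), since $\gamma=d/(1+d)<1$.

Consider the Euclidean metric. If $h>1$, then $p\ge L_P$, and Theorem 1 with Lemma A.3(a) bounds the risk away from zero.

Let $h\le1$, so that $p\asymp h^d$. On each $h$-cluster $I$ put $H(y)=y-\min I$. By Lemma B.1, $|H|\le C_1h$. The weight vanishes between different clusters, so (A.2) and (A.7) give
$$ch^{2+d}\le ES=-2E[HF]\le Ch^{1+d}E|b_{m_1}|.$$
Thus $E|b_{m_1}|\ge ch$. By Lemma A.3(a),
$$R_2(m_1)\ge c\{h^2+(1+nh^d)^{-1}\}\ge cn^{-2/(2+d)}.$$
The matching upper bound follows from $|b_m|\le2h$ and Lemma A.3(b), with $h=n^{-1/(2+d)}$. $\blacksquare$

**Proof of Theorem 4.** Identify points of the Cantor set with their digit sequences. Let $g_0=n_0=0$, and let $C_6$ be a constant fixed below. Given $g_{j-1}$, choose $n_j>n_{j-1}$ with $a_{n_j}\ge C_62^{g_{j-1}}$, and put $\varepsilon_j=n_j^{-1/(2+\gamma)}$, where $\gamma=\gamma(d)$.

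Let $\rho^{(j)}$ be the semi-metric $\rho_{\varepsilon_j}$ of Lemma B.3, applied after deleting the first $g_{j-1}$ digits. It vanishes exactly when digits $g_{j-1}+1,\dots,g_j$ agree, which defines $g_j>g_{j-1}$. Set
$$\rho=\max_{j\ge1}3^{-j}\rho^{(j)}.$$
Then $\rho(y,z)<3^{-j}$ exactly when the first $g_j$ digits agree. So $\rho$ is a metric that induces the usual topology.

Use bandwidth $3^{-j}$ for $V''$ and $\sqrt{\varepsilon_j}$ for $V'$. We have $\rho\le3^{-j}$ exactly when the first $g_{j-1}$ digits agree and $\rho^{(j)}\le1$. By self-similarity, relative to the proof of Theorem 3, $p''$ is multiplied by $2^{-g_{j-1}}$. The ratios $F''/p''$ and $S''/p''$ are multiplied by $\lambda^{g_{j-1}}$ and $\lambda^{2g_{j-1}}$, both at most one. That proof now gives
$$\sup_{m\in\mathcal M}R_2(m)\le C\,2^{g_{j-1}}n_j^{-2/(2+\gamma)},$$
with $C$ depending only on the design and $M_\sigma$. Take $C_6=C$. $\blacksquare$
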